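# Searching for Structural Similarities in Finite MDPs with a Horizon-Independent Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study similarity search under the structural distance of [Wang *et al.*, 2019] between states of finite Markov decision processes (MDPs). The distance nests a Hausdorff distance and an earth mover's distance for every step of the horizon, so the errors of a step-by-step index accumulate. We show that this accumulation can be avoided. Our index returns, from a library of $n$ states, one whose distance to the query is at most **five** times the optimum, plus $\varepsilon$. For bounded branching and fixed $\varepsilon$, it uses space $n^{1+\eta}$ and query time $n^{1-1/\mathrm{poly}(H,\log\log n)}$, for any fixed $\eta>0$ and horizons $H$ up to $(\log n)^{1/13}$. We also prove that a factor below three with such resources would speed up satisfiability testing for general Boolean formulas.

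## 1 Introduction

A finite MDP describes a decision problem by its states, the actions available on them, and the random effects of these actions. [Wang *et al.*, 2019] compare two states by matching their actions, regardless of names, and compare two actions by transporting one successor distribution onto the other. The resulting distance bounds the difference between optimal values. Its intended uses are search problems:

- In transfer, an agent looks through a library of solved states for one that resembles a new state.
- In abstraction, one looks for the most similar states in order to merge them.

Wang *et al.* leave efficient similarity search as future work. The obstacle is the depth of the recursion. Nearest neighbor methods for composite distances treat one layer at a time and pay for each layer. Little of this loss can be afforded. With the decay $C_{\mathrm S}=0.95$ of their experiments, distinct non-absorbing states have distances in $[0.05,1]$, so a factor of 20 says nothing.

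In this paper we obtain a factor that depends on neither the horizon nor the branching. The index stores *proofs that states are far apart*. Such a proof is a solution of a linear system. It can be carried to a nearby state as a whole, at a cost paid once for all layers. Four such moves suffice, which gives the factor $4+1$. Our contributions are as follows.

1. We represent states by trees, so that closeness becomes simulation (Sec. 3).
2. We give an index with approximation factor five, and a subquadratic algorithm with factor four for the most similar pair (Sec. 4.1–4.2).
3. We prove the main tool, a separation inequality for nonnegative bilinear forms (Sec. 4.3), and apply it twice to build the index (Sec. 4.4).
4. We give evidence that the factor cannot go below three (Sec. 5).

To our knowledge, this is the first index for this distance that beats a linear scan at such horizons with an absolute constant factor. The result is asymptotic. The saving exceeds every power of $\log n$ but is smaller than every power of $n$, and the constants are impractical.

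## 2 Related Work

### 2.1 Bisimulation Metrics

Bisimulation metrics for MDPs were introduced by [Ferns *et al.*, 2004]. [Taylor *et al.*, 2008] allowed different actions to be matched; their lax metric is essentially the case $C_{\mathrm S}=1$ of the structural distance. Algorithms for related metrics include [Chen *et al.*, 2012; Castro, 2020; Calo *et al.*, 2024; Suilen and Pérez, 2026]. They evaluate distances and do not address search. SimRank has scalable indexes [Fogaras and Rácz, 2005; Tian and Xiao, 2016], but these rely on its linear recursion.

### 2.2 Nearest Neighbor Search

[Indyk, 2001] treated the maximum norm and identified a barrier at factor three. [Farach-Colton and Indyk, 1999] treated Hausdorff distances. [Jayaram *et al.*, 2024] obtained a nearly logarithmic factor for one layer of the earth mover's distance (EMD). The product constructions of [Indyk, 2002; Andoni *et al.*, 2009] can be iterated, but their factors multiply. Tabulating all discretized queries takes space doubly exponential in the horizon, which confines it to $H=O(\log\log n)$. Savings of our form are known for the shallow problem of finding orthogonal vectors [Abboud *et al.*, 2015; Gajulapalli *et al.*, 2026].

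### 2.3 Techniques

Our trees combine alternating simulation [Alur *et al.*, 1998] with a game for the EMD similar to that of [König and Mika-Michalski, 2018]. Conditioning until no coordinate is unusually large is a familiar step in work on lifting and sunflowers [Göös *et al.*, 2016; Alweiss *et al.*, 2021]. Deriving a lower bound on an inner product from upper bounds on both factors is in the spirit of [Kelley *et al.*, 2024].

## 3 Tree Representation of MDPs

Every state has at most $K\ge2$ actions, and every action $\alpha$ has at most $K$ successors. We write $N_u$ for the actions of $u$, $p_\alpha$ for the successor distribution, and $r_\alpha\in[0,1]$ for the expected reward. Different MDPs are compared in their disjoint union. Let $C_{\mathrm S}\in(0,1]$, $C_{\mathrm A}\in(0,1)$ and $\gamma=C_{\mathrm S}C_{\mathrm A}$.

States have $m$-bit names. We assume that the prescribed distances between absorbing states are maximum-norm distances between labels in $[0,1]^m$. This covers both configurations singled out by Wang *et al.*

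To include the base cases in one formula, put $\mathrm{lab}(u)=(1,\text{label of }u)$ if $u$ is absorbing, and $\mathrm{lab}(u)=0$ otherwise. Give all absorbing states the same name and one zero-reward action leading to a fixed absorbing state. The structural distance $\delta$ is then the fixed point of

$$F(d)(u,v)=\max\Big\{\|\mathrm{lab}(u)-\mathrm{lab}(v)\|_\infty,\ (1-C_{\mathrm S})\,\|\mathrm{name}(u)-\mathrm{name}(v)\|_\infty+C_{\mathrm S}\,\mathrm{Haus}(N_u,N_v;d_{\mathrm A})\Big\},$$

where $d_{\mathrm A}(\alpha,\beta)=(1-C_{\mathrm A})|r_\alpha-r_\beta|+C_{\mathrm A}\,\mathrm{EMD}(p_\alpha,p_\beta;d)$.

Fix a library of $n$ states and $\varepsilon\in(0,\frac12]$, and set

$$H=\Big\lceil\frac{\ln(4/\varepsilon)}{1-\gamma}\Big\rceil,\qquad \ell=HK\log\frac H\varepsilon+\log m+\log\log n .$$

Since $F$ is a monotone $\gamma$-contraction, the pseudometric $d=F^H(0)$ satisfies $\delta-\varepsilon/4\le d\le\delta$. We assume that input numbers have $2^{O(\ell)}$ bits, so one value of $d$ costs time $2^{O(\ell)}$.

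A *tree* has all its leaves at the same odd depth $h$, labeled by elements of a partially ordered set $E$. Nodes are *even* or *odd* according to their depth, and the root is even. For nodes $p,q$ of equal depth, define $p\preceq q$ as follows.

- For leaves, the label of $p$ is at most that of $q$.
- For even nodes, every child $p'$ of $p$ has $p'\preceq q'$ for some child $q'$ of $q$.
- For internal odd nodes, every child $q'$ of $q$ has $p'\preceq q'$ for some child $p'$ of $p$.

Trees are compared by their roots.

**Lemma 1 (Representation)** *Let $e=\varepsilon/20$. There are $h=O(H)$, $s=2^{O(\ell)}$ and a set $E$ with $|E|\le s$ for which the following holds. For every state $u$ and $c\in[0,5]$, one can build in time $2^{O(\ell)}$ a tree $T(u,c)$ with fewer than $s$ nodes, such that*

$$c'-c\ge d(u,v)+e\ \Longrightarrow\ T(u,c)\preceq T(v,c')\ \Longrightarrow\ c'-c\ge d(u,v)-e. \tag{1}$$

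*Proof.* A *nested object* of depth zero is a point of a unit cube, with the maximum norm. An object of depth $j+1$ is a nonempty finite set or a finite distribution of objects of depth $j$, with the Hausdorff distance or the EMD. The kind is fixed for each depth, and all distances are at most one.

Two objects of the same shape can be paired. Append a coordinate equal to $0$ throughout the first and $1$ throughout the second, so that cross distances equal one. The set of the two objects then realizes the maximum of the two distances. A fixed mixture realizes their convex combination. A point can be given any shape by wrapping it in singletons. Following the definition of $F$, we thus realize $d$ on objects of depth $O(H)$, branching $K$ and dimension $O(m+H)$.

Let $1/\xi$ be an integer, and let $\lfloor\cdot\rfloor$ round down to $\xi\mathbb Z$. A leaf label consists of a string of tags and a number. Labels with equal tags are ordered by their numbers, and other labels are incomparable. Define $T(x,c)$ for objects $x$ and real $c$.

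- For a point, the root has leaves tagged $(i,\pm)$ with numbers $\lfloor c\pm x_i\rfloor$.
- For a set, the root has one child for each $x'\in x$, whose only subtree is $T(x',c)$. It has one more child, whose subtrees are all the $T(x',c)$. Leaves below the former children get the tag $0$, and those below the latter get the tag $1$.
- For a distribution, the root has one child for each $\phi:\operatorname{supp}x\to\xi\mathbb Z\cap[-1,1]$ with $\mathbb E_x\phi\le0$. Its subtrees are the $T(x',c+\phi(x'))$.

We prove Eq. 1 at depth $j$ with $(j+1)\xi$ in place of $e$. For points and sets, this follows directly from the definitions. Let $x,y$ be distributions of depth $j$ at distance $w$.

Suppose that $c'-c\ge w+(j+1)\xi$. Given $\phi$, put $f(y')=\min_{x'}(\phi(x')+d(x',y'))$. This function is 1-Lipschitz, and $\mathbb E_yf\le w$. Hence $\phi'=\lfloor f-\mathbb E_yf\rfloor$ is admissible for $y$. For each $y'$ and its minimizer $x'$,

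$$c'+\phi'(y')-c-\phi(x')\ge d(x',y')+j\xi,$$

so the induction hypothesis gives $T(x,c)\preceq T(y,c')$.

Conversely, suppose that $T(x,c)\preceq T(y,c')$. Take a 1-Lipschitz $f$ with $\mathbb E_yf-\mathbb E_xf=w$, and let $\phi'$ be the answer to $\phi=\lfloor f-\mathbb E_xf\rfloor$. For every $y'$, some $x'$ satisfies

$$c'+\phi'(y')-c\ge\phi(x')+d(x',y')-j\xi\ge f(y')-\mathbb E_xf-(j+1)\xi .$$

Averaging over $y'$ completes the induction. A suitable $\xi=\Theta(\varepsilon/H)$ gives the stated error and sizes. □

## 4 The Similarity Index

### 4.1 Filters

Fix a radius $\rho\le1+2e$ and write $u^i=T(u,i\rho)$. A library state $z$ is *near* a query $o$ if

$$z^0\preceq o^1\preceq z^2\preceq o^3\preceq z^4. \tag{2}$$

By Lemma 1, this holds whenever $d(o,z)\le\rho-e$. A library state $y$ *covers* $z$ if $z^0\preceq y^4$, in which case $d(z,y)\le4\rho+e$.

We write $\operatorname{cone}\mathcal F$ for the nonnegative combinations of a family $\mathcal F$. The following result is proved in Sec. 4.4.

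**Theorem 1 (Filter)** *Given a distribution $\mu$ on the library, one can construct in time $n2^{O(\ell^{11})}$ a set $Y$ of library states, called pivots, and a family $\mathcal F$ of nonnegative functions on the library. Both have size $2^{O(\ell^{11})}$. With probability at least $1-2n^{-4}$, the following holds for all queries $o$. In time $2^{O(\ell^{11})}$, one can compute the coefficients of some $\Phi\in\operatorname{cone}\mathcal F$ such that*

- *$\mathbb E_\mu\Phi\le\frac12$; and*
- *$\Phi(z)\ge1$ for every $z\in\operatorname{supp}\mu$ that is near $o$ and covered by no pivot.*

### 4.2 Computation

**Algorithm 1** Similarity search at radius $\rho$

**Parameter:** Depth $t$

▷ *Preprocessing.*

1. Create a root with weight function $\omega\equiv1$ on the library.
2. At every node of depth less than $t$, apply Thm. 1 to $\mu\propto\omega$. Create a child with weight $\omega\varphi$ for each $\varphi\in\mathcal F$, omitting zero weights.
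3. Store a sampling table for the weight of every leaf.

▷ *Query $o$.*

4. Compute $\Phi$ at every internal node. Working downwards, replace each $\omega$ by $\omega\Phi$. This yields a nonnegative combination $\Psi$ of the leaf weights.
5. Draw $\lceil n2^{-t}\ln n\rceil$ states with probabilities proportional to $\Psi$.
6. Among these states and all pivots, return the one closest to $o$ under $d$.

**Theorem 2 (Constant-Factor Search)** *There is an absolute constant $\kappa>0$ such that the following holds for every $\eta\in(0,\frac12]$. In time and space $n^{1+\eta}2^{O(\ell)}$, one can build an index with query time*

$$n^{1-\kappa\eta/\ell^{11}}\,2^{O(\ell)} .$$

*For any query $o$, with probability $1-O(1/n)$, it returns a library state $y$ such that*

$$\delta(o,y)\le5\min_z\delta(o,z)+\varepsilon .$$

*Moreover, $n$ queries find two distinct library states whose distance is at most four times the smallest such distance, plus $\varepsilon$.*

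*Proof.* Run Algorithm 1 for every multiple $\rho\le1+2e$ of $e$, and keep the best answer. Let $z$ minimize $d(o,z)=d^*$, and consider a radius $\rho\in[d^*+e,d^*+2e]$.

If some pivot $y$ covers $z$, then $d(o,y)\le5d^*+9e$. Otherwise, no replacement in Line 4 decreases the value at $z$, so $\Psi(z)\ge1$. Each level at least halves the total weight, so $\Psi$ sums to at most $n2^{-t}$. Line 5 then misses $z$ with probability at most $1/n$. The bound for $\delta$ follows from $9e+\varepsilon/4\le\varepsilon$.

For the last claim, query every library state, excluding it from its own answer. Apply the argument above to a closest pair $(o,z)$. If $z$ is drawn or is a pivot, this pair is examined. Otherwise, with high probability, a pivot $y\ne z$ covers $z$. The query $z$ then examines $y$, and $d(z,y)\le4d^*+9e$.

**Space and time complexity.** Take $t=\lfloor\kappa\eta\ell^{-11}\log_2n\rfloor$. If $t=0$, use a linear scan. Otherwise, the number of nodes, the number of pivots and the cost of Line 4 are $2^{O(t\ell^{11})}$. This is at most $n^\eta$ for small $\kappa$. The resource bounds follow, since $\log n\le2^{\ell}$. A union bound covers all uses of Thm. 1. □

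For constant $K$ and $\varepsilon$, $m=\operatorname{polylog}n$ and $H\le(\log n)^{1/13}$, a query beats a linear scan by a factor $2^{(\log n)^{\Omega(1)}}$. We assume nothing about the dimension, mixing or local growth of the MDPs.

### 4.3 Mathematical Properties

Let $P=[0,1]^D$ and $P'=\{b\in\mathbb R_+^D:\|b\|_1\le1\}$, with $D\ge2$. Split the coordinates into a *plus* group and a *minus* group. Write $\langle a,b\rangle_+$ and $\langle a,b\rangle_-$ for the two partial inner products, and

$$\Delta(a,b)=\langle a,b\rangle_+-3\langle a,b\rangle_- .$$

Let $\Omega\subseteq\mathbb R_+^D$ be a polytope and $\nu$ a finitely supported distribution on it. A convex piecewise linear function $\psi:\Omega\to[0,1]$ is *$\theta$-cheap for $\nu$* if it comes with a finite family $\mathcal F$ of nonnegative functions and the following procedure. Given an affine $f$ with $f\le\psi$ on $\Omega$, the procedure returns $\Phi\in\operatorname{cone}\mathcal F$ such that

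$$\Phi\ge f\text{ on }\operatorname{supp}\nu,\qquad\mathbb E_\nu\Phi\le\theta .$$

We build cheap functions from the zero function by two operations. The first is the maximum. If $f\le\max_j\psi_j$, linear programming (LP) duality bounds $f$ by a convex combination of affine functions $f_j\le\psi_j$. Hence a maximum of $\theta$-cheap functions is $\theta$-cheap.

The second operation depends on a small $\sigma>0$, an integer $r$, and a linear *test* $w:\Omega\to[0,2]$. Put $\theta_0=1.3^{-r}$. Cut $[0,2]$ at the points $1.1^i\sigma$, $i\ge0$, into $J=O(\log(1/\sigma))$ intervals. An interval is *rare* if it contains $w(a)$ with $\nu$-probability less than $\theta_0/J$.

A *cell* $c$ consists of a non-rare interval and a sequence of coordinates $i_1,\dots,i_j$ with $0\le j<r$. Its distribution is

$$\nu_c(a)\propto\mathbf 1[w(a)\text{ lies in the interval}]\;a_{i_1}\cdots a_{i_j}\,\nu(a).$$

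Cells of mass zero are omitted. Let $\beta_c$ be the left end of the interval, and define

$$A_c=1.3\,\mathbb E_{\nu_c}a,\qquad R_c=\{a\in\Omega:a\le A_c,\ w(a)\ge\beta_c\}.$$

The polytope $R_c$ contains the mean of $\nu_c$, and

$$w(A_c)\le1.3(1.1\beta_c+\sigma)\le1.5\,w(a)+2\sigma\qquad(a\in R_c). \tag{3}$$

Given convex piecewise linear $\psi_c:\Omega\to[0,1]$, define their *envelope* by

$$(\operatorname{env}_c\psi_c)(a)=\min\Big(\omega_0+\sum_c\omega_c\psi_c(a_c)\Big).$$

The minimum ranges over convex combinations $a=\omega_0a_0+\sum_c\omega_ca_c$ with $a_0\in\Omega$ and $a_c\in R_c$.

**Lemma 2 (Refinement)** *If each $\psi_c$ is $\theta$-cheap for $\nu_c$, then their envelope is $(5\theta+2\theta_0)$-cheap for $\nu$.*

*Proof.* Let $f$ be an affine function below the envelope. Then $f\le1$ on $\Omega$, and $f\le\psi_c$ on $R_c$. LP duality gives multipliers $\lambda,\lambda'\ge0$, depending on $c$, such that

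$$f_c(a)=f(a)-\langle\lambda,a-A_c\rangle-\lambda'(\beta_c-w(a))$$

is at most $\psi_c$ on all of $\Omega$. Let $\Phi_c$ be the function returned for $f_c$. Write $ci$ for $c$ extended by the coordinate $i$. Put $\Psi=1$ for sequences of length $r$, and

$$\Psi_c(a)=\Phi_c(a)+\sum_i\frac{\lambda_ia_i}{\langle\lambda,A_c\rangle}\,\Psi_{ci}(a).$$

If the denominator vanishes, then $\langle\lambda,a\rangle=0$ on $\operatorname{supp}\nu_c$, and we omit the sum.

We show by downward induction that $\Psi_c\ge f$ on $\operatorname{supp}\nu_c$. If $\langle\lambda,a-A_c\rangle\le0$, then $f(a)\le f_c(a)\le\Phi_c(a)$. Otherwise, the coefficients in the sum add up to more than one. Each positive coefficient has $a\in\operatorname{supp}\nu_{ci}$, and thus $\Psi_{ci}(a)\ge\max\{f(a),0\}$.

By the definitions of $\nu_{ci}$ and $A_c$,

$$\mathbb E_{\nu_c}\Psi_c\le\theta+\frac1{1.3}\max_i\mathbb E_{\nu_{ci}}\Psi_{ci}.$$

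For an empty sequence, the expectation is therefore at most $5\theta+\theta_0$. Use this function on each non-rare interval, and the constant one on the rare intervals. The latter add at most $\theta_0$. □

**Lemma 3 (Separation)** *There is a function $\zeta(L)=2^{-O(L^3)}$ such that the following holds for all sufficiently large integers $L$. Let $\mu,\mu'$ be finitely supported distributions on $P,P'$ with*

$$\mathbb E_{a\sim\mu}\max\{\langle a,b\rangle_+-\langle a,b\rangle_-,0\}\le\zeta(L)\qquad\text{for every }b\in\operatorname{supp}\mu'. \tag{4}$$

*Then there are functions $\psi,\psi'$, which are $2^{-L}$-cheap for $\mu,\mu'$ respectively, such that*

$$\Delta(a,b)\le\psi(a)+\psi'(b)+2^{-L}\qquad\text{for all }a\in P,\ b\in P'. \tag{5}$$

*Their LP descriptions, families and procedures have size and running time $D^{O(L^2)}$. Constructing them takes this time per support point.*

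*Proof.* Put $\sigma=4^{-L}$ and $k=3L$. Choose $r=O(L)$ with $5^{k+2}\theta_0\le2^{-L}$, and let $\Gamma=(J\theta_0^{-1}\sigma^{-r})^{k+1}$ and $\zeta(L)=\sigma/\Gamma$.

Replace every $a$ by $\sigma\mathbf 1+(1-\sigma)a$. This increases each partial inner product by at most $\sigma$. Passing to a cell on the $P$ side now multiplies probabilities by at most $J\theta_0^{-1}\sigma^{-r}$.

Consider distributions $\nu,\nu'$ obtained from $\mu,\mu'$ by passing to cells at most $k+1$ times each. Put $A=1.3\,\mathbb E_\nu a$ and $B=1.3\,\mathbb E_{\nu'}b$. Since $\nu\le\Gamma\mu$, Eq. 4 gives

$$\langle A,B\rangle_+\le\langle A,B\rangle_-+4\sigma. \tag{6}$$

Let $c$ range over the cells of $\nu$ for the test $\langle\cdot,B\rangle_-$. Let $c'$ range over the cells of $\nu'$ for the test $\langle A,\cdot\rangle_-$. Starting from $\psi_0=\psi'_0=0$, define

$$\psi_{j+1}[\nu,\nu']=\max\Big\{\operatorname{env}_c\psi_j[\nu_c,\nu'],\ \max_{c'}\psi_j[\nu,\nu'_{c'}]\Big\},$$

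$$\psi'_{j+1}[\nu,\nu']=\max\Big\{\operatorname{env}_{c'}\psi'_j[\nu,\nu'_{c'}],\ \max_c\psi'_j[\nu_c,\nu']\Big\}.$$

With $\chi_j=(3/4)^j$, we claim that all $a\le A$ and $b\le B$ satisfy

$$\langle a,b\rangle_+\le3(1-\chi_j)\langle a,b\rangle_-+\chi_j\langle A,B\rangle_-+\psi_j(a)+\psi'_j(b)+(2j+4)\sigma. \tag{7}$$

For $j=0$, this follows from Eq. 6. For the induction step, expand $\langle A-a,B-b\rangle_-\ge0$ to get

$$\min\{\langle a,B\rangle_-,\langle A,b\rangle_-\}\le\tfrac12\big(\langle A,B\rangle_-+\langle a,b\rangle_-\big).$$

Suppose that $\langle a,B\rangle_-$ attains the minimum; the other case is symmetric. Take a decomposition of $a$ that attains the envelope. Apply Eq. 7 for $(\nu_c,\nu')$ to each $(a_c,b)$, use $\langle a_0,b\rangle_+\le1$, and add with the weights $\omega$.

The $\psi$ terms, together with $\omega_0$, sum to at most $\psi_{j+1}(a)$. The $\psi'$ terms sum to at most $\psi'_{j+1}(b)$. By Eq. 3,

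$$\sum_c\omega_c\langle A_c,B\rangle_-\le1.5\langle a,B\rangle_-+2\sigma\le\tfrac34\big(\langle A,B\rangle_-+\langle a,b\rangle_-\big)+2\sigma .$$

Since $3(1-\chi_j)+\frac34\chi_j=3(1-\chi_{j+1})$, the claim follows.

To remove the conditions $a\le A$ and $b\le B$, take the cells of $\mu$ and $\mu'$ for the zero test, and set

$$\psi=\operatorname{env}_c\max_{c'}\psi_k[\mu_c,\mu'_{c'}],\qquad\psi'=\operatorname{env}_{c'}\max_c\psi'_k[\mu_c,\mu'_{c'}].$$

Decompose both $a$ and $b$, and average Eq. 7 over pairs of cells. Pairs involving $a_0$ or $b_0$ contribute at most $\omega_0+\omega'_0$. After undoing the shift, we obtain Eq. 5 with error $1.69\chi_k+(2k+7)\sigma\le2^{-L}$.

There are $k+1$ nested envelopes, so Lemma 2 gives cheapness $5^{k+2}\theta_0\le2^{-L}$. Each stage branches into $O(JD^r)$ subproblems, giving total size $D^{O(L^2)}$. Maxima and envelopes have LP descriptions of size linear in those of their operands and the $R_c$. The procedures solve LPs that involve only the stored means and intervals. □

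We apply Lemma 3 in the following form. Each library state has $s$ *rows* in $P$ and $s$ rows in $P'$. A distribution $\mu$ on states induces distributions on rows, by choosing a row uniformly. Let $I$ be an index set with $|I|\le s$. A state *fits* $V\subseteq P^I$ if some $a\in V$ has every $a_p$ in the convex hull of the state's $P$-rows. Fitting $W\subseteq(P')^I$ is defined likewise. For small $\tau>0$, put $L(\tau)=\lceil\log_2(16s^2/\tau)\rceil$.

**Lemma 4 (Pruning)** *Suppose that the rows satisfy Eq. 4 with $L=L(\tau)$. Then there is a family $\mathcal F$ of $D^{O(L^2)}$ nonnegative functions on the library with the following property. Let $V,W$ be polytopes, given by LPs, such that*

$$\max_{p\in I}\Delta(a_p,b_p)\ge\tau\qquad\text{for all }a\in V,\ b\in W.$$

*In time polynomial in $D^{L^2}$ and the LP sizes, one can find $\Phi\in\operatorname{cone}\mathcal F$ with $\mathbb E_\mu\Phi\le\frac14$ and $\Phi(z)\ge1$ for every $z\in\operatorname{supp}\mu$ that fits both $V$ and $W$.*

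*Proof.* If either polytope is empty, take $\Phi=0$. Otherwise, Eq. 5 gives

$$\min_{a\in V}\sum_p\psi(a_p)+\min_{b\in W}\sum_p\psi'(b_p)\ge\tau/2 .$$

Suppose that the first minimum is at least $\tau/4$; the other case is the same. LP duality gives affine $f_p\le\psi$ with $\sum_pf_p(a_p)\ge\tau/4$ on $V$. Let $\Phi_p$ be the function returned for $f_p$, and put

$$\Phi(z)=\frac4\tau\sum_p\ \sum_{P\text{-rows }a\text{ of }z}\Phi_p(a).$$

Its mean is at most $4s^22^{-L}/\tau\le\frac14$. An affine function attains its maximum over a convex hull at a generator. Hence $\Phi(z)\ge1$ if $z$ fits $V$. □

We obtain Eq. 4 from a standard uniform convergence bound. It follows from the Rademacher complexity of the $\ell_1$ ball, contraction and McDiarmid's inequality; see [Bartlett and Mendelson, 2002].

**Lemma 5 (Sampling)** *Draw $N$ states independently from $\mu$. With probability at least $1-n^{-4}$, for all $\lambda\in\mathbb R^D$ with $\|\lambda\|_1\le1$, the mean of $\max\{\langle a,\lambda\rangle,0\}$ over a random $P$-row exceeds its mean over the sampled states' rows by $O(\sqrt{\log(Dn)/N})$.*

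### 4.4 Constructing the Filter

#### Labelings and Refutations

Consider nonnegative vectors whose coordinates include $E$ and a symbol $*$. A *left labeling* of a tree assigns vectors $a^{\rm in}(p),a^{\rm out}(p)$ to the nodes, subject to these conditions:

- At the root, $a^{\rm in}$ is the unit vector $\mathbf e_*$.
- At an even node, $a^{\rm out}$ is the sum of $a^{\rm in}$ over the children.
- At an internal odd node, $a^{\rm out}$ equals $a^{\rm in}$ of every child.
- At a leaf, $a^{\rm out}$ is supported on the elements of $E$ that are at most its label.

A *right labeling* exchanges the second and third rules. At a leaf, its out-vector is supported on the elements of $E$ that are *not* at most the label.

Let $a,b$ be left and right labelings of the same tree. At every node, $\langle a^{\rm out},b^{\rm out}\rangle$ is the sum of $\langle a^{\rm in},b^{\rm in}\rangle$ over the children. At a leaf both quantities are zero. Telescoping gives

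$$\sum_p9^{\operatorname{depth}(p)}\Big(\langle a^{\rm in}(p),b^{\rm in}(p)\rangle-9\langle a^{\rm out}(p),b^{\rm out}(p)\rangle\Big)=1. \tag{8}$$

A *refutation* of $x\preceq y$ is a nonnegative array $v(p,q)$, indexed by odd nodes of $x$ and even nodes of $y$, that satisfies the conditions below. In them, $p\in x$ and $q\in y$ have equal depth, $p^\uparrow$ is the parent of $p$, and $p',q'$ range over children.

- (R1) At the roots, $1\le\sum_{p'}v(p',q)$.
- (R2) At other even nodes, $v(p^\uparrow,q)\le\sum_{p'}v(p',q)$.
- (R3) At internal odd nodes, $v(p,q^\uparrow)\le\sum_{q'}v(p,q')$.
- (R4) At leaves with $p\preceq q$, $v(p,q^\uparrow)=0$.

The *canonical array* of $x,y$ has $v(p,q)=1$ in two cases, and is zero otherwise:

- $q$ is one level above $p$, and $p\not\preceq q'$ for every child $q'$ of $q$;
- $q$ is one level below $p$, and $p'\not\preceq q$ for every child $p'$ of $p$.

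By the definition of $\preceq$, it always satisfies (R2)–(R4). It satisfies (R1) if $x\not\preceq y$.

**Lemma 6 (Transport)** *If $x\preceq\tilde x$, there is a $0/1$ matrix $\pi$, pairing nodes of equal depth, with the following properties. It maps left labelings of $x$ to left labelings of $\tilde x$. For every $y$, it maps refutations of $x\preceq y$ to refutations of $\tilde x\preceq y$. Its transpose maps right labelings of $\tilde x$ to right labelings of $x$.*

*Proof.* Pair the roots and proceed downwards, keeping $p\preceq\tilde p$ for all pairs. Below an even pair, pair each child of $p$ with exactly one child of $\tilde p$. Below an odd pair, pair each child of $\tilde p$ with exactly one child of $p$. Let $(\pi f)(\tilde p)$ be the sum of $f$ over the partners of $\tilde p$.

Each required equation or inequality at a node is the sum of the corresponding ones at its partners. The leaf conditions follow from transitivity in $E$. □

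#### Proof of Theorem 1

Set

$$\tau_2=\frac{9^{-h}}{4s^7},\quad L_2=L(\tau_2),\quad\tau=\frac{\zeta(L_2)}4,\quad\tau_1=\frac\tau{3s^3},\quad L_1=L(\tau_1).$$

Then $L_2=O(\ell)$ and $L_1=O(\ell^3)$. Draw two independent samples from $\mu$: the pivots $Y$, of size $2^{O(\ell^3)}$, and a sample $Z$, of size $2^{O(\ell^9)}$. Lemma 5 will be applied to $Z$ in dimension $O(s|Y|)$, and to $Y$ in dimension $O(hs|Z|)$. Choose the sizes so that the two errors are at most $\zeta(L_1)/4$ and $\zeta(L_2)/4$.

For a library state $z$ and an odd node $p$ of $z^0$, let $v_{z,p}$ collect the entries $v(p,q)$ of the canonical arrays of $z^0,y^4$, over all library states $y$. The *dictionary* is $\mathcal G=\{v_{z,p}:z\in Z,\ p\text{ odd}\}$.

Let $Q$ consist of the even nodes of the trees $y^4$, $y\in Y$. Let $\mathcal R(x,M)$ be the polytope of arrays $v_p\in[0,M]^Q$ that refute $x\preceq y^4$ for every pivot.

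Call $z$ *simple* if there are $v\in\mathcal R(z^2,s^2)$ and vectors $c_p\in\mathbb R_+^{\mathcal G}$, with $\|c_p\|_1\le s^2$, such that

$$G_p\le v_p+\tau\quad\text{and}\quad v_p\le3G_p+\tau\quad\text{on }Q,\qquad\text{where }G_p=\sum_{g\in\mathcal G}c_p(g)\,g. \tag{9}$$

This is an LP, which we solve for every library state during preprocessing. We build one filter for each outcome. Rows are written as (plus part; minus part) and padded with zero rows, of which there is always at least one. Thus any sum of distinct rows, divided by $s$, lies in their convex hull.

**States that are not simple.** Suppose that $z$ is not simple and $\mathcal R(z^2,s^2)\ne\emptyset$. The minimax theorem gives multipliers of total mass one for Eq. 9. Call them $3b_p^-$ for the first inequality and $b_p^+$ for the second. For all admissible $v$ and $c$,

$$\sum_p\big(\langle b_p^+-3b_p^-,v_p\rangle-3\langle b_p^+-b_p^-,G_p\rangle\big)>\tau .$$

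Put $\alpha_p=\max\{0,\max_{g\in\mathcal G}\langle b_p^+-b_p^-,g\rangle\}$. Optimizing over $c$ gives

$$\sum_p\big(\langle b_p^+-3b_p^-,v_p\rangle-3s^2\alpha_p\big)>\tau\qquad\text{for all }v\in\mathcal R(z^2,s^2). \tag{10}$$

Give $z$ the $P'$-rows $\frac13(b_p^+;b_p^-,\alpha_p)$. All other states get zero $P'$-rows. Every state $z$ gets the $P$-rows $(v_{z,p};v_{z,p},1)$, restricted to $Q$.

By the choice of $\alpha_p$, every $P'$-row $b$ and every $P$-row $a$ of a state in $Z$ satisfy $\langle a,b\rangle_+\le\langle a,b\rangle_-$. Given $Y$, the $P$-rows do not depend on $Z$. Lemma 5 therefore yields Eq. 4 for $L_1$.

For a query $o$, let $I$ be the odd nodes of $o^1$, and define

$$V=\Big\{\big(\tfrac1s(v_p;v_p,\omega_p)\big)_{p\in I}:v\in\mathcal R(o^1,s),\ 0\le\omega_p\le s\Big\},$$

$$W=\Big\{b\in(P')^I:\sum_p\Delta(a_p,b_p)\ge\frac\tau{3s^2}\text{ for all }a\in V\Big\}.$$

If $V$ is empty, take $\Phi_1=0$. Otherwise, $W$ has an LP description of polynomial size by duality. Lemma 4, with $\tau_1$, gives a function $\Phi_1$.

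Let $z\in\operatorname{supp}\mu$ be near $o$, uncovered and not simple. Its canonical arrays form an element of $\mathcal R(z^0,1)$. Transporting its $P$-rows along $z^0\preceq o^1$ and dividing by $s$ shows that $z$ fits $V$.

Now let $\pi$ be the transport along $o^1\preceq z^2$. For $(v,\omega)$ as in $V$, we have $\pi v\in\mathcal R(z^2,s^2)$ and $\pi\omega\le s^2$. In particular, Eq. 10 applies to $z$. Evaluated at $\pi v$, it shows that $\pi^{\mathsf T}/s$ maps the $P'$-rows of $z$ to an element of $W$. Hence $z$ fits $W$, and $\Phi_1(z)\ge1$.

**Simple states.** We use labelings with coordinates $\mathcal G\cup E\cup\{*\}$.

For every library state $y$, define a right labeling $b$ of $y^4$. An even node $q$ gets $(g(q))_{g\in\mathcal G}$ as both in-vector and out-vector, except that the root has in-vector $\mathbf e_*$. A leaf gets as out-vector the indicator of the elements of $E$ that are not at most its label. The rules determine the other vectors, and all entries are at most $s$.

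For every simple $z$, define a left labeling $a$ of $z^2$. An odd node $p$ gets $c_p$ as both vectors, except that the out-vector of a leaf is $s^2$ times the unit vector of its label. The rules determine the rest, and all $\ell_1$ norms are at most $s^3$.

If $y$ is a pivot, then all nodes $p,q$ of equal depth satisfy

$$\langle a^{\rm in}(p),b^{\rm in}(q)\rangle\le3\langle a^{\rm out}(p),b^{\rm out}(q)\rangle+2s\tau. \tag{11}$$

For internal nodes, this combines Eq. 9 with (R1)–(R3). For example, at non-root even nodes,

$$G_{p^\uparrow}(q)\le v_{p^\uparrow}(q)+\tau\le\sum_{p'}v_{p'}(q)+\tau\le3\sum_{p'}G_{p'}(q)+2s\tau .$$

At leaves with $p\preceq q$, the left side of Eq. 11 is at most $\tau$, by (R4). At other leaves it is at most $s^2$, which equals the inner product on the right.

Give $y$ the $P$-rows $(b^{\rm in}(q);b^{\rm out}(q))/s$. Give a simple $z$ the $P'$-rows $(a^{\rm in}(p);3a^{\rm out}(p))/(4s^3)$, and give other states zero $P'$-rows. Use a separate block of coordinates for each depth.

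By Eq. 11, for any $P'$-row and any $P$-row of a pivot, the plus product exceeds the minus product by at most $\tau$. Given $Z$, the $P$-rows do not depend on $Y$. Lemma 5 therefore yields Eq. 4 for $L_2$.

For a query $o$, let $I$ be the nodes of $o^3$. Define two polytopes, again with a block for each depth:

- $V$ contains the arrays in $P^I$ of the form $(b^{\rm in};b^{\rm out})/s^2$, for right labelings $b$ of $o^3$.
- $W$ contains the arrays in $(P')^I$ of the form $(a^{\rm in};3a^{\rm out})/(4s^4)$, for left labelings $a$ of $o^3$.

By Eq. 8, every pair in $V\times W$ has $\Delta\ge\tau_2$ at some node. Lemma 4 gives a function $\Phi_2$.

Let $z\in\operatorname{supp}\mu$ be simple and near $o$. Transporting its left labeling along $z^2\preceq o^3$ shows that it fits $W$. Transporting its right labeling back along $o^3\preceq z^4$ shows that it fits $V$. Hence $\Phi_2(z)\ge1$.

**Conclusion.** The function $\Phi=\Phi_1+\Phi_2$ has both required properties. The first construction has dimension $2^{O(\ell^3)}$ and size $2^{O(\ell^3L_1^2)}=2^{O(\ell^9)}$. The second has dimension $2^{O(\ell^9)}$ and size $2^{O(\ell^9L_2^2)}=2^{O(\ell^{11})}$.

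To control precision, round $b_p^+$ up, and $b_p^-,\alpha_p,c_p$ down, to $\operatorname{poly}(\ell)$ bits. This preserves Eq. 10, and the slack left in Eq. 4 absorbs the other changes. All rows, weights and stored means then have $\operatorname{poly}(\ell,\log n)$ bits, so the LPs can be solved within the stated time. □

## 5 Limits of Approximation

We next show what a factor below three would imply. The reduction follows the approach of [Abboud *et al.*, 2016], with a one-versus-three gap as in [Indyk, 2001].

**Theorem 3 (Barrier at Three)** *Suppose that Thm. 2 holds with five replaced by a constant less than three. Then satisfiability of De Morgan formulas with $N$ variables and depth $t$ has a randomized algorithm with running time $2^{N-N/\operatorname{poly}(t,\log N)+O(t^2+\log N)}$.*

*Proof.* Make the formula a complete binary tree, and split an assignment into halves $\alpha,\beta$. We construct nested sets $x(\alpha),y(\beta)$ at distance $\frac13$ if the formula is true, and $1$ otherwise.

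For a literal of $\alpha$, take $y=0$, and take $x=\frac13$ or $x=1$ according as the literal is true or false. Treat literals of $\beta$ symmetrically. Let $\bar x$ be $x$ with all input-dependent numbers replaced by $\frac23$, and define $\bar y$ likewise. These objects do not depend on the input, and lie within $\frac13$ of $x$ and $y$.

Write $(\cdot,\cdot)$ for the pairing of Lemma 1 that realizes the maximum. For a conjunction, take $x=\{(x_1,x_2)\}$ and $y=\{(y_1,y_2)\}$. For a disjunction, take

$$x=\{(x_1,x_2),(\bar y_1,\bar x_2),(\bar x_1,\bar y_2)\},\qquad y=\{(y_1,\bar x_2),(\bar x_1,y_2)\}.$$

The element $(x_1,x_2)$ is at distance $\min_id(x_i,y_i)$ from $y$. Every other element has a partner within $\frac13$. This proves the claimed distances.

Turn each set into a state with one deterministic zero-reward action per element, and each point into an absorbing state. With $C_{\mathrm S}=1$ and $C_{\mathrm A}=\frac12$, distances are multiplied by $4^{-t}$. A sufficiently small $\varepsilon=\Theta(4^{-t})$ preserves the gap, and $\ell=O(t^2+\log N)$. Index the $2^{N/2}$ states $y(\beta)$ with $\eta=\frac12$, and query every $x(\alpha)$. □

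We know of no such algorithm, even for formulas of polynomial size. A deterministic one would imply $\mathsf{NEXP}\not\subseteq\mathsf{NC}^1$ for nonuniform circuits [Williams, 2014].

## 6 Conclusion and Future Work

We showed that structurally similar states can be found within a factor of five, faster than by a linear scan, for horizons exponentially longer than those reached by tabulation. The proof carries whole certificates between nearby states, so no error is charged to individual steps. It applies equally to any distance realized by nested sets and distributions.

Three questions remain. The first is to close the gap between three and five. The second is to determine which factor is achievable with a polynomial saving in query time. The third is to handle horizons beyond a small power of $\log n$ when each state reaches only few others.
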